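# TUNING REGULARIZED LASSO: WHEN THE TRAINING ERROR SELECTS THE TRUE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* The regularized LASSO (RLASSO) of Li and Shao puts a thresholded covariance estimator into the LASSO objective and then thresholds the solution. Its theory uses deterministic tuning parameters, while its implementation chooses them by BIC. When the number of variables $p$ far exceeds the sample size $n$, the standard theory of information criteria asks for a penalty of at least $2\log p$ per variable. We determine the penalty that RLASSO needs for Gaussian covariates with a sparse covariance matrix. It is governed by the population $R^2$. If only the threshold is tuned and $R^2>1/2$, no penalty is needed: the minimizer of the training error over the entire path is selection-consistent whenever some threshold is, even if $\log p$ grows as a power of $n$. In general the critical penalty is $2\{2-\nu/(1-R^2)\}\log p$, where $\nu$ is a variance inflation factor. If the $L_1$ parameter is tuned as well, the critical penalty rises to $2(1-R^2)\log p$, provided that $R^2\ge1/3$ or the coefficients are refitted. In these cases, joint tuning by BIC selects the true model with probability tending to zero in ultra-high dimension.

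*Key words and phrases:* BIC, high-dimensional data, minimal penalty, selection consistency, thresholding, training error.

## 1. Introduction

Consider $n$ independent observations from the linear model

$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $x_i\sim N_p(0,\Sigma)$ is independent of $\varepsilon_i\sim N(0,\sigma^2)$. We choose units so that the response and every covariate have variance 1. The population coefficient of determination is then $R^2=\beta'\Sigma\beta=1-\sigma^2$, which we keep fixed in $(0,1)$. Let $\mathcal M=\{j:\beta_j\ne0\}$ and $s=|\mathcal M|$. A method that selects the set $\widehat{\mathcal M}$ is selection-consistent if $P(\widehat{\mathcal M}=\mathcal M)\to1$.

Write $X$ for the design matrix, $S=X'X/n$ and $\hat\gamma=X'y/n$. The RLASSO of Li and Shao (2015) computes

$$\tilde\beta=\operatorname*{argmin}_b\Big(\frac{b'\hat\Sigma b}{2}-\hat\gamma'b+\lambda\|b\|_1\Big), \tag{1.2}$$

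where $\hat\Sigma$ is a regularized version of $S$, and keeps the components of $\tilde\beta$ that exceed a threshold $t$ in absolute value. The choice $\hat\Sigma=I$, $\lambda=0$ gives the screening method of Fan and Lv (2008). Li and Shao proved selection-consistency for deterministic thresholds whose admissible range depends on unknown quantities. For use with data they proposed BIC. With the Gaussian profile likelihood, this is the case $a_n=\log n$ of

$$\mathrm{IC}(b)=n\log\mathrm{RSS}(b)+a_n\|b\|_0,\qquad \mathrm{RSS}(b)=\|y-Xb\|^2. \tag{1.3}$$

They did not study the consistency of the tuned procedure.

The literature on (1.3) suggests that $\log n$ is too small. In a search over all subsets, the best irrelevant variable lowers $n\log\mathrm{RSS}$ by about $2\log p$. This quantity appears in the risk inflation criterion of Foster and George (1994) and in the minimal penalties of Birgé and Massart (2007). The consistency conditions for the extended BIC (Chen and Chen (2008), Luo and Chen (2013)) make the penalty per variable exceed it. For regularization paths, Fan and Tang (2013) and Wang, Kim, and Li (2013) use penalties of larger order than $\log p$. These arguments bound the fit of every competing model, and so do not use the way in which candidates are generated.

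We ask how much penalty RLASSO actually needs. The answer is smaller than the known bounds, because a sparse $\hat\Sigma$ discards the sample correlations between the relevant variables and almost all others. Irrelevant variables therefore enter through their chance correlation with $y$, and only a fraction $1-R^2$ of that correlation is shared with the error. We obtain sharp critical penalties for tuning $t$ alone and for tuning $\lambda$ and $t$ together. The first is negative when $R^2>1/2$. We know of no earlier result in which the unpenalized training error is selection-consistent along a path that ends with $p\gg n$ variables.

Section 2 defines the tuning rules and explains the mechanism. Section 3 states the results, and Section 4 compares the rules and draws the consequences for BIC. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. The Methodology

Put $L=\log p$ and $u=(2L/n)^{1/2}$. Let $\Omega=\Sigma^{-1}$, and let $\nu_j=\Omega_{jj}\ge1$ be the variance inflation factor of variable $j$. We assume throughout that $a_n\ge0$ and

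$$a_n/(2\log p)\to\kappa\in[0,\infty).$$

We use the adaptive hard thresholding estimator $\hat\Sigma_\delta$ of Cai and Liu (2011). It keeps the diagonal of $S$ and the entries satisfying

$$|S_{jl}|\ge\delta(\hat\theta_{jl}L/n)^{1/2},\qquad \hat\theta_{jl}=n^{-1}\sum_i(x_{ij}x_{il}-S_{jl})^2,$$

and sets the others to zero. Let $\tilde\beta(\delta,\lambda)$ solve (1.2) with this matrix, and fix $\delta_0>2$. When $\tilde\beta$ is thresholded, ties are broken by index, so variables enter one at a time. We study two rules.

*Threshold tuning.* Take $\delta=\delta_0$ and a deterministic $\lambda=O(L/n)$, and minimize (1.3) over all $t\ge0$. There is no bound on the model size. This range of $\lambda$ includes $\lambda=0$ and the value used in Theorem 1 of Li and Shao (2015).

*Joint tuning.* Minimize (1.3) over $(\delta,\lambda)$ in a deterministic set $\mathcal T\subset[\delta_0,\infty)\times[0,\infty)$ and over all thresholds that keep at most $\bar k$ variables. Values of $\delta$ for which $\hat\Sigma_\delta$ is not positive definite are skipped. In the *refitted* version, each candidate is first replaced by the least squares fit on its support.

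The analysis rests on the classical regression of $x$ on $y$ (Anderson (2003)). Let $\gamma=\Sigma\beta$ and $\hat v=\|y\|^2/n$. The matrix $X-y\gamma'$ is independent of $y$ and has independent $N(0,\Sigma-\gamma\gamma')$ rows. Define

$$w=(X-y\gamma')'y/\|y\|,\qquad Z=Q'X,$$

where the columns of $Q=Q(y)$ are an orthonormal basis of $y^\perp$. Then $y$, $w$ and $Z$ are independent. The vector $w$ and the $n-1$ independent rows of $Z$ all have law $N(0,\Sigma-\gamma\gamma')$. Direct calculation gives

$$\hat\gamma=\hat v\gamma+(\hat v/n)^{1/2}w,\qquad S=\frac{\hat\gamma\hat\gamma'}{\hat v}+\frac{Z'Z}{n},\qquad \frac{\mathrm{RSS}(b)}n=\frac{(\hat v-b'\hat\gamma)^2}{\hat v}+\frac{\|Zb\|^2}{n}. \tag{2.1}$$

Since $X'\varepsilon/n=\hat\gamma-S\beta$, we also have

$$X'\varepsilon/n=\{\sigma^2+O_p(n^{-1/2})\}\,\hat\gamma-h,\qquad h=Z'Z\beta/n. \tag{2.2}$$

To see informally what this implies, take $\Sigma=I$ and $\lambda=0$. The first irrelevant variable enters with a coefficient close to $\hat\gamma_j\approx\pm u$. It was chosen almost without reference to $Z$, so $h_j$ is negligible. It therefore changes $\mathrm{RSS}/n$ by about

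$$u^2-2\sigma^2u^2=(2R^2-1)u^2.$$

For $R^2>1/2$, its coefficient is more than twice the least squares value, and the fit becomes worse. The proofs make this precise for correlated covariates, for $\hat\Sigma$ computed from the same sample, and for all model sizes at once.

## 3. Asymptotic Results

We begin with threshold tuning. For $k\ge0$, let $A_k$ contain the $k$ indices outside $\mathcal M$ with the largest $|\tilde\beta_j|$. Let $b^{(k)}$ agree with $\tilde\beta$ on $\mathcal M\cup A_k$ and vanish elsewhere. Define

$$\mathrm{RSS}_k=\mathrm{RSS}(b^{(k)}),\qquad q_k=\sum_{j\in A_k}\tilde\beta_j^2,\qquad m_k=\sum_{j\in A_k}\frac{\tilde\beta_j^2}{\nu_j},\qquad \psi_k=\frac{2k\log(p/k)}{n}.$$

For a symmetric matrix, $\|\cdot\|_1$ is the largest absolute row sum.

**Lemma 1.** *Assume that, for constants $d$ and $M$,*

(C1) *$L=o(n^{1/3})$, $\liminf L/\log n>1$, $\log s=o(L)$, and $su=O(1)$;*

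(C2) *each row of $\Sigma$ has at most $d$ nonzero entries, $\|\Omega\|_1\le M$, and $u^{-1}\min\{|\Sigma_{jl}|:l\in\mathcal M,\ \Sigma_{jl}\neq0\}\to\infty$.*

*Then $\mathrm{RSS}_0/n\to\sigma^2$ in probability. Moreover, there is a constant $c>0$ such that the following hold for every sufficiently large fixed $K$.*

(a) *Uniformly over $1\le k\le Kn/L$,*

$$(\mathrm{RSS}_k-\mathrm{RSS}_0)/n=q_k-2\sigma^2m_k+m_k^2+o_p(ku^2).$$

*With probability tending to 1, $m_k\ge cku^2$ for all these $k$.*

(b) *With probability tending to 1, $\mathrm{RSS}_k>2n$ for all $k>Kn/L$.*

(c) *Suppose also that*

(C3) *there is a constant $\nu$ such that, for every $\eta>0$, at most $p^{o(1)}$ of the $\nu_j$ exceed $\nu+\eta$ and at least $p^{1-o(1)}$ exceed $\nu-\eta$.*

*Then $m_k=\psi_k+o_p(ku^2)$ and $q_k=\nu\psi_k+o_p(ku^2)$, uniformly over the range in* (a). *Consequently,*

$$(\mathrm{RSS}_k-\mathrm{RSS}_0)/n=(\nu-2\sigma^2)\psi_k+\psi_k^2+o_p(ku^2). \tag{3.1}$$

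Condition (C3) identifies $\nu$ as the largest variance inflation factor, apart from a few exceptional variables. For $\Sigma=I$ it holds with $\nu=1$.

Let $\beta_{\min}=\min_{j\in\mathcal M}|\beta_j|$, and let $\mathcal E$ be the event that some threshold selects exactly $\mathcal M$. No rule for choosing $t$ can succeed outside $\mathcal E$.

**Theorem 1.** *Assume* (C1) *and* (C2). *Let $\hat\beta$, with support $\widehat{\mathcal M}$, result from threshold tuning with $a_n=0$.*

(i) *If $R^2>1/2$, or if* (C3) *holds and $R^2>1-\nu/2$, then*

$$P(\mathcal E\cap\{\widehat{\mathcal M}\ne\mathcal M\})\to0.$$

(ii) *If $\beta_{\min}/u\to\infty$, then $P(\mathcal E)\to1$. Under* (C3), *$P(\mathcal E)\to1$ if $\liminf\beta_{\min}/u>\sqrt\nu$, and $P(\mathcal E)\to0$ if $\limsup\beta_{\min}/u<\sqrt\nu$.*

(iii) *Suppose that* (C3) *holds, $\liminf\beta_{\min}/u>\sqrt\nu$, and $\psi^*=1-\nu/2-R^2>0$. Then, in probability,*

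$$\frac{2\log(p/n)}{n}\,|\widehat{\mathcal M}\setminus\mathcal M|\to\psi^*,\qquad (\hat\beta-\beta)'\Sigma(\hat\beta-\beta)\to\nu\psi^*.$$

Thus $R^2=1-\nu/2$ is a sharp boundary. Above it, the training error chooses the threshold as well as an oracle that knows $\mathcal M$. Below it, the training error admits of order $n/\log p$ irrelevant variables. The next result gives the penalty needed to exclude them.

**Theorem 2.** *Assume* (C1)–(C3) *and*

(C4) *$\beta_{\min}/u\to\infty$.*

*Let $\kappa^*=2-\nu/(1-R^2)$. Under threshold tuning, $P(\widehat{\mathcal M}=\mathcal M)$ tends to 1 if $\kappa>\kappa^*$ and to 0 if $\kappa<\kappa^*$.*

We turn to joint tuning. The $L_1$ penalty can shrink an irrelevant coefficient to its least squares value, which removes the protection found above. There remains a limit on how well the selected variables can fit the error. Let $P_A$ denote the projection onto the columns of $X$ indexed by $A$.

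**Lemma 2.** *Assume* (C1), (C2), *and*

(C5) *$s=o(L)$, $\log|\mathcal T|=o(L)$, $(\delta_0,0)\in\mathcal T$, and $s\le\bar k=o(n/L)$.*

*Uniformly over the candidates of joint tuning, the set $A$ of selected irrelevant variables satisfies*

$$\|P_{\mathcal M\cup A}\,\varepsilon\|^2\le2\sigma^4|A|L+o_p\{(|A|+1)L\}.$$

To show that this bound is attained, let $\rho=\limsup\max_{j\ne l}|\Sigma_{jl}|$. Condition (C2) implies $\rho<1$, and hence $\rho/(1+2\rho)<1/3$.

**Lemma 3.** *Assume* (C1) *and* (C2). *Let $\lambda/u\to\ell$, where $\rho/(1+2\rho)<\ell<1$, and let $k/s\to\infty$ with $\log k=o(L)$. With probability tending to 1, some thresholded version of $\tilde\beta(\delta_0,\lambda)$ equals $\beta+b+\Delta$, where:*

(a) *the support $A$ of $b$ has size $k$, is disjoint from $\mathcal M$, and satisfies $\Sigma_{AA}=I$;*

(b) *$\Delta_A=0$, $\|\Delta\|_0=O(s)$, and $\|\Delta\|^2=O(su^2)$;*

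(c) *uniformly over $j\in A$,*

$$|b_j|=\{1-\ell+o(1)\}u,\qquad \mathrm{sign}(b_j)\,X_j'\varepsilon/n=\{\sigma^2+o(1)\}u.$$

**Theorem 3.** *Assume* (C1) *and* (C2), *and consider joint tuning.*

(i) *If* (C4) *and* (C5) *hold and $\kappa>1-R^2$, then $P(\widehat{\mathcal M}=\mathcal M)\to1$, with or without refitting.*

(ii) *Suppose that $\kappa<1-R^2$, $\bar k/s\to\infty$, and $\mathcal T$ contains a point $(\delta_0,\lambda)$ with $\lambda/u\to\ell$. Without refitting, suppose $\ell=R^2>\rho/(1+2\rho)$. With refitting, let $\ell$ be any number in $[1/3,1)$. Then $P(\widehat{\mathcal M}=\mathcal M)\to0$, and this remains true if arbitrary further candidates are added to the search.*

The grid $\{(\delta_0,in^{-1/2}):i=0,\dots,\lfloor L\rfloor\}$ meets the requirements on $\mathcal T$ in both parts. The restriction $R^2>\rho/(1+2\rho)$ holds for every admissible $\Sigma$ when $R^2\ge1/3$, and for every $R^2$ when $\Sigma=I$.

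## 4. Comparison of the Tuning Rules

Suppose that $\log p/\log n\to\tau\in(1,\infty]$. BIC then has $\kappa=1/(2\tau)$, with $1/\infty=0$. Table 1 summarizes the conclusions under the conditions of Theorems 2 and 3.

Table 1. Critical penalties and the behavior of BIC.

| Search | Critical value of $a_n/(2\log p)$ | BIC is consistent if |
|---|---|---|
| All subsets (classical) | $1$ | never |
| RLASSO, joint tuning | $1-R^2$ | $R^2>1-1/(2\tau)$ |
| RLASSO, threshold tuning | $2-\nu/(1-R^2)$ | $R^2>1-\nu/\{2-1/(2\tau)\}$ |

The three critical values are strictly decreasing, because $\sigma^2+\nu/\sigma^2>2$. In the last two rows, the reverse strict inequality makes the probability of correct selection tend to zero.

The rule (2.6) of Li and Shao (2015) minimizes BIC over all three tuning parameters, so Theorem 3(ii) applies to it. In ultra-high dimension, where $\tau=\infty$, it fails for every $R^2\in[1/3,1)$. For $R^2>1/2$, the same criterion succeeds if $\delta$ and $\lambda$ are held fixed as in threshold tuning. Enlarging the search thus changes the limiting probability of correct selection from 1 to 0. This does not contradict their theorems, which concern deterministic tuning.

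Their simulations use $n=100$ and $p=5{,}000$. At these values and $\nu=1$, the two asymptotic boundaries in Table 1 are $R^2=0.73$ and $R^2=0.42$. Their Models 1 and 4, for example, have $R^2=0.97$ and $0.94$, well above both. The failure of BIC should not be expected to show in such designs.

Correlation among the covariates lowers the penalty needed for threshold tuning. If $\Sigma$ is tridiagonal with off-diagonal entry $r$, then $\nu=(1-4r^2)^{-1/2}$. For $\sqrt3/4\le|r|<1/2$ we have $\nu\ge2$, and Theorem 1(i) applies at every $R^2>0$.

## 5. Discussion

The penalty that RLASSO needs depends on which of its parameters are tuned. When $R^2$ is unknown, $a_n=2\log p$ lies above both critical values and can be used with either rule. The proof of Lemma 2 uses only that $\tilde\beta$ is a function of $\hat\Sigma_\delta$, $\hat\gamma$ and the tuning parameters. It therefore also covers other penalties in (1.2).

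The sharp constants are proved for Gaussian data with bounded $d$ and $M$. The versions of RLASSO based on a sparse $\Omega$ are not covered, nor is equality in the critical conditions. The positive result for joint tuning requires $s=o(\log p)$, a finite grid, and a bound on the model size. For joint tuning without refitting and $R^2\le\rho/(1+2\rho)$, we prove that $\kappa>1-R^2$ suffices but do not determine the critical value.

## Appendix: Proofs

### A.1. Preliminaries

We write "w.h.p." for "with probability tending to 1". The positive constants $c$ and $C$ may change from line to line. Restrictions of vectors are padded with zeros when needed. By (C2), the eigenvalues of $\Sigma$ lie in $[1/M,d]$, $\nu_j\le M$, and $\|\beta\|^2\le M$.

We use three standard bounds (Ledoux (2001), Vershynin (2018)). Each fails with probability at most $2e^{-r}$.

(B1) A standard normal $k$-vector has norm at most $\sqrt k+\sqrt{2r}$.

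(B2) For $n$ independent centered normal $k$-vectors with a common covariance of bounded norm, the sample second moment matrix has spectral norm error at most $C\{\sqrt{(k+r)/n}+(k+r)/n\}$.

(B3) If $U$ is uniform on the unit sphere of an $m$-dimensional space, and $P$ has rank at most $k$ and norm at most 1, then $\|PU\|\le(\sqrt k+\sqrt{2r})/\sqrt{m-1}$.

For any sequence $k=o(n/L)$, (B2) and a union bound give

$$v'Sv=\{1+o_p(1)\}v'\Sigma v\quad\text{uniformly over }\|v\|_0\le k. \tag{A.1}$$

*The covariance graph.* Call distinct indices $j,l$ adjacent if $\Sigma_{jl}\ne0$. Put

$$G_j=\{l:\Sigma_{jl}\ne0\},\qquad N=\bigcup_{j\in\mathcal M}G_j,\qquad F=N^c.$$

Then $|N|\le ds$ and $\gamma_F=0$. The rows of $Z_F$ are $N(0,\Sigma_{FF})$, and $Z_F$ is independent of $Z\beta$. Hence

$$h_F\mid(y,w,Z\beta)\sim N\big(0,\ n^{-2}\|Z\beta\|^2\Sigma_{FF}\big),\qquad \|Z\beta\|^2\le n\ \text{ w.h.p.} \tag{A.2}$$

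*A variance inequality.* Let $z=\Omega w$. Its covariance matrix $\Gamma=\Omega-\beta\beta'$ satisfies $\sigma^2\Omega\preceq\Gamma\preceq\Omega$. For $j\in F$ we have $\mathrm{Var}(z_j)=\nu_j$ and $\mathrm{Var}(w_j)=\mathrm{Cov}(z_j,w_j)=1$. Also, $w_j=(\Sigma z)_j$ is a function of $z_{G_j}$. For square integrable functions $f_j$ of $z_{G_j}$,

$$\mathrm{Var}\Big(\sum_jf_j\Big)\le C\sum_j\mathrm{Var}(f_j). \tag{A.3}$$

This follows from a familiar Hermite expansion argument; compare Arcones (1994). Write $z=\Gamma^{1/2}g$ with $g$ standard normal. Let $\Pi_j$ project onto the columns of $\Gamma^{1/2}$ indexed by $G_j$. Each index belongs to at most $d$ of the sets $G_j$, so

$$\sum_j\Pi_j\preceq d\,\Gamma/\lambda_{\min}(\Gamma)\preceq CI.$$

In any fixed positive degree, the Hermite coefficient tensor $T_j$ of $f_j$ is fixed by $\Pi_j\otimes I$. For $T=\sum_jT_j$, the Cauchy–Schwarz inequality gives

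$$\|T\|^2=\sum_j\langle T_j,(\Pi_j\otimes I)T\rangle\le C\Big(\sum_j\|T_j\|^2\Big)^{1/2}\|T\|.$$

Thus $\|T\|^2\le C\sum_j\|T_j\|^2$, and summing over degrees proves (A.3).

*The covariance estimator.* Under (C1), $\max_{j,l}|S_{jl}-\Sigma_{jl}|=O_p(u)$ and $\max_{j,l}|\hat\theta_{jl}-1-\Sigma_{jl}^2|=o_p(1)$; see Cai and Liu (2011). If $\Sigma_{jl}=0$, then $S_{jl}$ given $X_j$ is $N(0,S_{jj}/n)$. All such entries are therefore at most $\{2+o_p(1)\}(L/n)^{1/2}$ in absolute value. So w.h.p. every $\hat\Sigma_\delta$ with $\delta\ge\delta_0$ vanishes wherever $\Sigma$ does.

Let $E=\hat\Sigma_{\delta_0}-\Sigma$. By (C2), w.h.p. $\hat\Sigma_{\delta_0}$ keeps every entry with $l\in\mathcal M$ and $\Sigma_{jl}\ne0$. Since $\mathrm{Var}(S_{jl})\le2/n$, we obtain

$$\|E\|_1=O_p(u),\qquad \|E\beta\|=O_p(n^{-1/2}),\qquad (E\beta)_F=0\ \text{ w.h.p.} \tag{A.4}$$

In particular, $\hat\Sigma_{\delta_0}$ is positive definite w.h.p.

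### A.2. Proof of Lemma 1

*Step 1: Linearization.* Optimality in (1.2) gives $\hat\Sigma\tilde\beta=\hat\gamma-\lambda g$ with $\|g\|_\infty\le1$. By (2.1),

$$\tilde\beta-\beta=(\hat v-1)\beta+(\hat v/n)^{1/2}z-\Omega E\beta-\Omega E(\tilde\beta-\beta)-\lambda\Omega g. \tag{A.5}$$

Since $\|\Omega\|_1\|E\|_1=O_p(u)$, it follows that $\|\tilde\beta-\beta\|_\infty=O_p(u)$. The last two terms in (A.5) are therefore $O_p(u^2)$ in maximum norm. Define

$$N^*=N\cup\Big\{j:\sum_{l\in N}|\Omega_{jl}|>1/L\Big\},\qquad F^*=(N^*)^c,\qquad \tilde z=(n/\hat v)^{1/2}\tilde\beta.$$

Then $|N^*|\le CsL=p^{o(1)}$. From (A.4), (A.5) and $L=o(n^{1/3})$,

$$\max_{j\in F^*}|\tilde z_j-z_j|=O_p\Big(\frac1L+\frac L{\sqrt n}\Big)=o_p(L^{-1/2}),\qquad \max_{j\in N^*}|\tilde\beta_j-\beta_j|=o_p(u). \tag{A.6}$$

Let $\Delta_0=b^{(0)}-\beta$. Equation (A.5) gives $\|\Delta_0\|^2=O_p(s/n)$. Moreover, $\|S\Delta_0\|_\infty\le\{d+O_p(su)\}\|\Delta_0\|_\infty$ and $\|P_{\mathcal M}\varepsilon\|^2=O_p(s)$. Therefore

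$$\|S\Delta_0\|_\infty=o_p(u),\qquad \mathrm{RSS}_0=\|\varepsilon\|^2+O_p(s),\qquad \hat\gamma'b^{(0)}=R^2+o_p(1). \tag{A.7}$$

*Step 2: The selected irrelevant variables.* By (C1), we can fix $1/2<\alpha_1<\alpha_0<1$ with $n=o(p^{\alpha_1})$. This step treats $1\le k\le p^{\alpha_0}$.

Let $J(t)=\{j\in F^*:|z_j|>t\}$ and $\Lambda(t)=\mathrm E|J(t)|$. For fixed $\alpha\in(0,1)$, define $t(\alpha)$ by $\Lambda(t(\alpha))=p^\alpha$. Normal tail bounds give

$$\{2(1-\alpha)-o(1)\}L\le t(\alpha)^2\le2ML,\qquad |(\log\Lambda)'(t)|\le C(1+t).$$

Under (C3), they give $t(\alpha)^2/(2L)\to\nu(1-\alpha)$. By (A.3) and Chebyshev's inequality, $|J(t(\alpha))|/p^\alpha\to1$ in probability.

Fix $\theta\in(0,1)$ and let $\eta=c_0\theta^2$, where the small constant $c_0<(1-\alpha_0)/3$ is specified below. Assign to $k$ the integer $i\ge2$ with

$$p^{(i-2)\eta}\le k<p^{(i-1)\eta}.$$

Only finitely many $i$ occur, and $i\eta\le(2+\alpha_0)/3$. Write $t_i=t(i\eta)$ and $J_i=J(t_i)$. Then $t_i\ge c\sqrt L$, with $c$ independent of $\theta$ and $c_0$.

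The level $t((i-1/2)\eta)$ exceeds $t_i$ by at least $c\eta\sqrt L$, and w.h.p. more than $k$ indices in $F^*$ pass that level. By (A.6), w.h.p., for all $k\le p^{\alpha_0}$,

$$A_k\subset J_i,\qquad |J_i|\le2kp^{2\eta}. \tag{A.8}$$

Call $j\in J_i$ *irregular* if at least one of the following holds:

1. $|w_j-z_j/\nu_j|>\theta\sqrt L$;
2. $|z_j|>t_i+\theta\sqrt L$;
3. $j$ is adjacent to another member of $J_i$;
4. (C3) is assumed and $|\nu_j-\nu|>\theta$.

We bound the expected number of each kind. The variable $w_j-z_j/\nu_j$ is independent of $z_j$ and has variance at most 1. The first two kinds therefore contribute at most $Cp^{i\eta-\theta^2/(2M)}$.

For the third kind, take adjacent $j,l\in F^*$ with $\nu_j\ge\nu_l$. The variances of $(z_j+z_l)/2$ and $(z_j-z_l)/2$ sum to at most $\nu_j$, and each is at least $c$. So each is at most $\nu_j-c$, and

$$P(|z_j|>t_i,\ |z_l|>t_i)\le Cp^{-c}P(|z_j|>t_i).$$

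Summing over adjacent pairs gives at most $Cp^{i\eta-c}$.

For the fourth kind, indices with $\nu_j>\nu+\theta$ contribute at most $p^{o(1)-c}$. Indices with $\nu_j<\nu-\theta$, if there are any, contribute at most $p\exp[-t_i^2/\{2(\nu-\theta)\}]\le p^{i\eta-c\theta}$.

The expected total is thus at most $Cp^{i\eta-c\theta^2}$, with $c$ independent of $c_0$. Choose $c_0\le c/3$. By Markov's inequality, the number of irregular members of $J_i$ is $O_p(p^{(i-3)\eta})$, which is $o_p(k)$ uniformly over the corresponding $k$.

W.h.p., every $j\in A_k$ has $c\sqrt L\le|\tilde z_j|\le C\sqrt L$ and $|w_j|\le C\sqrt L$. Also, $\hat\gamma_j=(\hat v/n)^{1/2}w_j$ on $F$. We now sum over the regular and irregular members of $A_k$ separately. Since $\theta$ is arbitrary, uniformly over $k\le p^{\alpha_0}$,

$$\hat\gamma'\tilde\beta_{A_k}=m_k+o_p(ku^2),\qquad \tilde\beta_{A_k}'\Sigma\tilde\beta_{A_k}=q_k+o_p(ku^2),\qquad cku^2\le m_k\le q_k\le Cku^2, \tag{A.9}$$

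where the inequalities hold w.h.p. Under (C3), each regular member has $\nu_j=\nu+O(\theta)$ and $\tilde z_j^2=2\nu\log(p/k)+O(\theta L)$. This proves the formulas for $m_k$ and $q_k$ in (c).

*Step 3: Proof of* (a). Condition on $(y,w)$. This fixes the sets $J_i$ and leaves the law of $Z$ unchanged. When the size bound in (A.8) holds, $J_i$ has at most $(2ep^{2\eta})^k\le e^{3\eta kL}$ subsets of size $k$.

Apply (A.2), (B1) and (B2) with $r=4\eta kL$ to each such subset. The failure probabilities sum to at most $C\sum_ke^{-\eta kL}=o(1)$. Hence w.h.p., for all $k\le Kn/L$,

$$\|h_{A_k}\|\le C\sqrt{\eta k}\,u,\qquad \|Z_{A_k}'Z_{A_k}/n-\Sigma_{A_kA_k}\|\le C_K\sqrt\eta.$$

The union bound covers every possible $A_k$, so its dependence on $\hat\Sigma$ does not matter. Since $\eta$ is arbitrarily small, (2.1), (2.2) and (A.9) give, for $b=\tilde\beta_{A_k}$,

$$b'Sb=m_k^2+q_k+o_p(ku^2),\qquad b'X'\varepsilon/n=\sigma^2m_k+o_p(ku^2).$$

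Finally,

$$(\mathrm{RSS}_k-\mathrm{RSS}_0)/n=b'Sb-2b'X'\varepsilon/n+2b'S\Delta_0,$$

and the last term is $o_p(ku^2)$ by (A.7). This proves (a) and (3.1).

*Step 4: Proof of* (b). By (2.1), it suffices to show that w.h.p. $\hat\gamma'b^{(k)}\ge3$ for all $k>Kn/L$. For $k\le p^{\alpha_0}$, this follows from (A.7) and (A.9) when $K$ is large.

Let $k>p^{\alpha_0}$, and put $\omega=\eta'/\sqrt L$ for a small constant $\eta'>0$. W.h.p., $|\tilde z_j-z_j|\le\omega$ on $F^*$ and $|J(t(\alpha_1))|+|N^*|<p^{\alpha_0}$. The smallest $|\tilde z_j|$ in $A_k$ is then within $2\omega$ of a point $t$ of the grid $\omega\mathbb Z\cap[0,t(\alpha_1)]$. It follows that $\sum_{j\in A_k\cap F^*}\tilde z_jw_j\ge\sum_{j\in F^*}f_j$, where

$$f_j=(z_jw_j-\omega|w_j|)\,I(|z_j|>t+3\omega)-(|z_j|+\omega)|w_j|\,I\big(\big||z_j|-t\big|\le3\omega\big).$$

Write $\pi_j=P(|z_j|>t)$. The event in the second indicator has probability at most $C\omega(1+t)\pi_j\le C\eta'\pi_j$. Also,

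$$\mathrm E(w_j\mid z_j)=z_j/\nu_j,\qquad \mathrm E(|w_j|\mid z_j)\le1+|z_j|,\qquad \mathrm E\{z_j^2I(|z_j|>t)\}\ge c(1+t^2)\pi_j.$$

Hence $\mathrm Ef_j\ge(c-C\eta')(1+t^2)\pi_j$, while $\mathrm Ef_j^2\le C$. For small $\eta'$, the sum of the $f_j$ has mean at least $cp^{\alpha_1}$ and, by (A.3), variance at most $Cp$.

The grid has $O(L)$ points and $Lp^{1-2\alpha_1}\to0$. Chebyshev's inequality therefore gives, w.h.p. for all $k>p^{\alpha_0}$,

$$\sum_{j\in A_k\cap F^*}\tilde\beta_j\hat\gamma_j\ge cp^{\alpha_1}/n\to\infty.$$

By (A.6), the indices in $N^*\setminus\mathcal M$ contribute at most $o_p(su)+O_p(sLu^2)=o_p(1)$ in absolute value. Together with (A.7), this proves (b). ∎

### A.3. Proofs of Theorems 1 and 2

By (A.6), $\min_{j\in\mathcal M}|\tilde\beta_j|=\beta_{\min}+o_p(u)$. The largest irrelevant coefficient has absolute value $q_1^{1/2}$. This lies in $[cu,Cu]$ w.h.p., and equals $\{\sqrt\nu+o_p(1)\}u$ under (C3). Theorem 1(ii) follows.

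On $\mathcal E$, every candidate is either some $b^{(k)}$ or $b^{(0)}-\tilde\beta_B$ for a nonempty $B\subset\mathcal M$. Outside an event of vanishing probability, $\mathcal E$ also implies $|\tilde\beta_j|\ge cu$ on $\mathcal M$. Since $\|X_{\mathcal M}'\varepsilon/n\|_\infty=o_p(u)$, (A.1) and (A.7) then give, for all such $B$,

$$\frac{\mathrm{RSS}(b^{(0)}-\tilde\beta_B)-\mathrm{RSS}_0}{n}=\tilde\beta_B'S\tilde\beta_B+2\tilde\beta_B'(X'\varepsilon/n-S\Delta_0)\ge c\|\tilde\beta_B\|^2. \tag{A.10}$$

If $R^2>1/2$, then $q_k-2\sigma^2m_k\ge(1-2\sigma^2)m_k\ge cku^2$ in the range of Lemma 1(a). Under (C3) with $\nu>2\sigma^2$, Lemma 1(c) gives a lower bound of the same order. In both cases, w.h.p. $\mathrm{RSS}_k>\mathrm{RSS}_0$ for all $k\ge1$. With (A.10), this proves Theorem 1(i).

For Theorem 1(iii), (A.10) and Lemma 1(b) show that w.h.p. $\hat\beta=b^{(\hat k)}$ with $\hat k\le Kn/L$. The quadratic in (3.1) has its unique minimum at $\sigma^2-\nu/2=\psi^*$. The points $\psi_k$ have vanishing spacing and, for large $K$, extend beyond $\psi^*$. So $\psi_{\hat k}\to\psi^*$ in probability. Thus $\hat k$ has order $n/L$ and $\log(p/\hat k)/\log(p/n)\to1$, which gives the first limit. The second follows from (A.9), Lemma 1(c) and $\|\Delta_0\|=o_p(1)$.

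For Theorem 2, (C4) gives $P(\mathcal E)\to1$. Since $\|b^{(0)}\|\le C$ w.h.p., (A.10) shows that deleting $B$ raises $n\log\mathrm{RSS}$ by at least $cn|B|\beta_{\min}^2$. This exceeds $a_n|B|$, so smaller models are not selected. If $\kappa^*<0$, larger models have already been excluded.

Now let $\kappa^*\ge0$. Since $\kappa^*<1$, for $\psi\ge0$ we have

$$1-\kappa^*\psi+\psi^2/\sigma^2\ge1-\kappa^*\psi+(\kappa^*\psi)^2/2\ge e^{-\kappa^*\psi}.$$

By (3.1) and $n\psi_k\le2kL$, uniformly over $1\le k\le Kn/L$,

$$\mathrm{IC}(b^{(k)})-\mathrm{IC}(b^{(0)})\ge2kL\{\kappa-\kappa^*-o_p(1)\}.$$

With Lemma 1(b), this proves consistency for $\kappa>\kappa^*$. For $k=1$, (3.1) shows that the difference equals $2L\{\kappa-\kappa^*+o_p(1)\}$, which is negative w.h.p. if $\kappa<\kappa^*$. Since $b^{(0)}$ is the only candidate with support $\mathcal M$, the converse follows. ∎

### A.4. Proof of Lemma 2

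We construct a $\sigma$-field that determines a short list containing the selected sets, and given which most of $\varepsilon$ has a uniformly random direction.

Let $B$ be the set of indices in $F$ adjacent to $N$. For a generic covariate vector $x$, define

$$\phi=(x_B,\ \mathrm E(x_N\mid x_F)),\qquad \xi=x_F-\mathrm E(x_F\mid\phi).$$

The vector $\phi$ has dimension $O(s)$. The vector $\xi$ is uncorrelated with $\phi$, with $x_N-\mathrm E(x_N\mid x_F)$, and with the error. It is therefore independent of $(x_N,\phi,\varepsilon)$. Let $\Phi$ and $\Xi$ be the corresponding data matrices, and let $\mathcal V$ be the span of $y$ and the columns of $\Phi$.

Given $(y,X_F)$, the matrix $X_N$ is the sum of a matrix with columns in $\mathcal V$ and a matrix with i.i.d. centered Gaussian rows. Its conditional law is invariant under orthogonal maps of $\mathbb R^n$ that fix $\mathcal V$ pointwise. These maps preserve $T=X_N'(X_N,X_B,y)$, so the invariance also holds given $\mathcal G=\sigma(y,X_F,T)$. Since $\varepsilon=y-X_N\beta_N$, the direction of $\varepsilon^\perp=(I-P_{\mathcal V})\varepsilon$ is uniform in $\mathcal V^\perp$ given $\mathcal G$.

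The vector $\hat\gamma$ and the $F\times F$ block of each $\hat\Sigma_\delta$ are $\mathcal G$-measurable. W.h.p., every other entry of $\hat\Sigma_\delta$ vanishes unless the corresponding entry of $\Sigma$ is nonzero. Up to symmetry, at most $d^2s$ entries remain, and each is either zero or a specified entry of $T/n$.

For every point of $\mathcal T$ and every pattern of zeros among these entries, solve (1.2) if the matrix is positive definite, and rank the coordinates in $F$. This gives a $\mathcal G$-measurable list with at most $|\mathcal T|2^{d^2s}=e^{o(L)}$ sets of each size. W.h.p., the list contains $A\cap F$ for every candidate.

For $A\subset F$ with $1\le k=|A|\le\bar k$, let $\Pi_A$ project onto the columns of $\Xi_A$. This projection is $\mathcal G$-measurable. By (B3) and a union bound over the list,

$$\|\Pi_A\varepsilon^\perp\|^2=o_p(kL). \tag{A.11}$$

Let $\mathcal H$ be the column space of $(X_N,\Phi)$. It has dimension $O(s)$ and is independent of $\varepsilon$, so $\|P_{\mathcal H}\varepsilon\|^2=O_p(s)$. The range of each fixed $\Pi_A$ is uniformly distributed and independent of $(\mathcal H,y)$. Apply (B3) to $y/\|y\|$ with $r=k(L+\sqrt L)$, and to a $1/2$-net of the unit sphere of $\mathcal H$ with $r=C(kL+s)$. A union bound over all $A$ gives

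$$\|\Pi_Ay\|^2\le\{2+o_p(1)\}kL,\qquad \|\Pi_AP_{\mathcal H}\|=o_p(1). \tag{A.12}$$

The centered Gaussian vector $\varepsilon-\sigma^2y$ is independent of $(y,X_F)$. Hence $\|P_{\mathcal V}\varepsilon-\sigma^2y\|^2=O_p(s)=o_p(L)$. By (A.11) and (A.12), uniformly over the list,

$$\|\Pi_A\varepsilon\|^2\le\{2\sigma^4+o_p(1)\}kL.$$

If two projections satisfy $\|P_1P_2\|\le\eta<1$, the projection onto the sum of their ranges is at most $(P_1+P_2)/(1-\eta)$. The columns of $X_{N\cup A}$ lie in the sum of $\mathcal H$ and the range of $\Pi_A$. Therefore

$$\|P_{N\cup A}\varepsilon\|^2\le\{1+o_p(1)\}\big(\|P_{\mathcal H}\varepsilon\|^2+\|\Pi_A\varepsilon\|^2\big).$$

For a candidate with no variable in $F$, the bound $\|P_{\mathcal H}\varepsilon\|^2$ alone applies. The lemma follows. ∎

### A.5. Proof of Lemma 3

We split the solution into small connected pieces, an idea used for screening by Ji and Jin (2012). We work on events of probability tending to 1 on which all $o(1)$ terms are bounded by a deterministic null sequence.

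Let $\zeta=\hat\gamma-\hat\Sigma\beta$ and $\tilde\Delta=\tilde\beta-\beta$. The optimality condition is

$$\hat\Sigma\tilde\Delta=\zeta-\lambda g, \tag{A.13}$$

where $g$ is a subgradient of the $L_1$ norm at $\tilde\beta$. By (2.1) and (A.4), the vector $\zeta-(\hat v/n)^{1/2}w$ vanishes on $F$ and has norm $O_p(n^{-1/2})$.

The covariance graph has at most $p(ed)^m$ connected sets of size $m$. Since $\mathrm{Cov}(w)\preceq\Sigma$, (B1) gives, simultaneously for all connected sets $D$,

$$\|\Sigma_{DD}^{-1/2}\zeta_D\|\le\{1+o(1)\}u+C(|D|/n)^{1/2}. \tag{A.14}$$

Let $D$ be a connected component of $\mathrm{supp}(\tilde\beta)\cup\mathcal M$, and put $s_D=|D\cap\mathcal M|$. On $D\setminus\mathcal M$ we have $g_j\tilde\Delta_j\ge0$ and $|g_j|=1$. Restricting (A.13) to $D$ gives

$$\|\tilde\Delta_D\|\le C(\|\zeta_D\|+\lambda\sqrt{s_D}),\qquad \lambda(|D|-s_D)^{1/2}\le\|\zeta_D\|+C\|\tilde\Delta_D\|.$$

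With (A.14) and $n^{-1/2}=o(\lambda)$, these imply

$$|D|\le C(1+s_D),\qquad \|\tilde\Delta_D\|^2\le C(1+s_D)u^2.$$

So the union $U$ of the components meeting $\mathcal M$ has $|U|\le Cs$ and $\|\tilde\Delta_U\|^2\le Csu^2$.

Call $j$ *remote* if it is neither in $U$ nor adjacent to $U$. Remote indices belong to $F$, and they include all indices of nonzero coefficients outside $U$. For a remote $j$, let $D$ now be the union of $\{j\}$ and the components meeting $G_j$. This set is connected and has bounded size, and $v=\tilde\beta_D/u$ is bounded. By (A.13),

$$\tilde\beta_D'\hat\Sigma\tilde\beta_D+\lambda\|\tilde\beta_D\|_1=\zeta'\tilde\beta_D.$$

Take any sequence of remote indices, and pass to a subsequence along which $v$ and $\Sigma_{DD}$ converge. Write $a=(v'\Sigma v)^{1/2}$ for the limiting norm. By (A.14) and the unit diagonal of $\Sigma$, the limits satisfy

$$a^2+\ell\|v\|_1\le a,\qquad |(\Sigma v)_j|\le a\le\|v\|_1,\qquad |(\Sigma v)_j-v_j|\le\rho(\|v\|_1-|v_j|). \tag{A.15}$$

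Hence $a\le1-\ell$, and equality forces $\|v\|_1=1-\ell$. Also,

$$(1+\rho)|v_j|\le a+\rho\|v\|_1\le a+\rho a(1-a)/\ell.$$

Because $\ell>\rho/(1+2\rho)$, the right side is strictly increasing on $[0,1-\ell]$. Its value at $1-\ell$ is $(1+\rho)(1-\ell)$. Thus $|v_j|\le1-\ell$. We also obtain two implications.

- If $|v_j|=1-\ell$, then $a=\|v\|_1=1-\ell$. All other coordinates of $v$ vanish, and (A.13) gives $\zeta_j/u\to\mathrm{sign}(v_j)$.
- If $\liminf|\zeta_j|/u\ge1$, then (A.13) gives $|(\Sigma v)_j|\ge1-\ell$. So $a=\|v\|_1=1-\ell$. The last inequality in (A.15) and $\rho<1$ then force $|v_j|=1-\ell$.

Since the sequence was arbitrary, these conclusions hold uniformly over remote indices.

Choose the level at which the expected number of exceedances among $\{|w_j|:j\in F\}$ is $3k$. This level is $\{1-o(1)\}\sqrt{2L}$. By (A.3), w.h.p. there are at least $2k$ exceedances, and all but $O(s)$ of them are remote.

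Let $A$ index the $k$ largest remote coefficients in absolute value. The second implication and the upper bound give $|\tilde\beta_j|=\{1-\ell+o(1)\}u$ on $A$. The first then shows that no two members of $A$ are adjacent, and that $\mathrm{sign}(\tilde\beta_j)\hat\gamma_j=\{1+o(1)\}u$ on $A$.

In particular, $A\subset\{j\in F:|w_j|\ge(1-\eta_n)\sqrt{2L}\}$ for some deterministic $\eta_n\to0$. The latter set is determined by $w$ and has size $p^{o(1)}$ w.h.p. By (A.2), $\max_{j\in A}|h_j|=o_p(u)$, and (2.2) gives (c).

Finally, threshold $\tilde\beta$ just after the last member of $A$ enters, and put $b=\tilde\beta_A$. This keeps $A$ and a subset of $U$. The deleted entries in $U$ have total squared norm $O(su^2)$, which proves (a) and (b). ∎

### A.6. Proof of Theorem 3

(i) Let a candidate $b$, refitted or not, contain a set $A$ of $k$ irrelevant variables and omit $l$ relevant ones, where $k+l\ge1$. For fixed $\eta\in(0,1)$,

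$$\mathrm{RSS}(b)\ge\|\varepsilon\|^2+\eta\|X(b-\beta)\|^2-\frac{\|P_{\mathcal M\cup A}\varepsilon\|^2}{1-\eta}.$$

By (A.1), w.h.p. $\|X(b-\beta)\|^2\ge cnl\beta_{\min}^2$, and $l\beta_{\min}^2\le M$. By Lemma 2, the last term is $o_p(n)$. Using $1+r_1-r_2\ge(1+r_1)(1-r_2)$ for $r_1,r_2\ge0$, we obtain, uniformly over candidates,

$$n\log\frac{\mathrm{RSS}(b)}{\|\varepsilon\|^2}\ge c\eta nl\beta_{\min}^2-\frac{2\sigma^2kL}{1-\eta}-o_p\{(k+1)L\}.$$

Choose $\eta$ with $\sigma^2/(1-\eta)<\kappa$. By (C4), w.h.p. every such candidate has

$$\mathrm{IC}(b)\ge n\log\|\varepsilon\|^2+sa_n+c(k+l)L.$$

By Theorem 1(ii), the pair $(\delta_0,0)$ w.h.p. yields a candidate with support $\mathcal M$. By (A.7), its criterion is at most $n\log\|\varepsilon\|^2+sa_n+O_p(s)$, and refitting cannot increase it. Since $s=o(L)$, part (i) follows.

(ii) Take $k=\lfloor\min(\bar k/2,sL)\rfloor$. Then $k/s\to\infty$, $\log k=o(L)$, and $k=o(n/L)$ by (C1). The candidate of Lemma 3 has $k+O(s)\le\bar k$ variables. For fixed $a>0$, rescale its coefficients on $A$ by $a/(1-\ell)$. Lemma 3, (A.1) and $\|X'\varepsilon/n\|_\infty=O_p(u)$ show that the resulting vector has

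$$\mathrm{RSS}=\|\varepsilon\|^2+2kL\{a^2-2\sigma^2a+o_p(1)\}.$$

Take $a=\sigma^2$. If $\ell=R^2$, no rescaling has taken place. In the refitted version, least squares on the same support does at least as well as the rescaled vector. In both cases some candidate has

$$\mathrm{IC}\le n\log\|\varepsilon\|^2+2kL\{\kappa-\sigma^2+o_p(1)\}.$$

Every vector with support $\mathcal M$ has residual sum of squares at least $\|\varepsilon\|^2-\|P_{\mathcal M}\varepsilon\|^2$. Its criterion is therefore at least $n\log\|\varepsilon\|^2-O_p(s)$. Since $\kappa<\sigma^2$, w.h.p. no such vector is a minimizer, whatever other candidates are present. ∎

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis.* 3rd edition. Wiley, Hoboken.

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* **22**, 2242-2274.

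Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138**, 33-73.

Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* **106**, 672-684.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759-771.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *J. Roy. Statist. Soc. Ser. B* **75**, 531-552.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22**, 1947-1975.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**, 73-103.

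Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society, Providence.

Li, Q. and Shao, J. (2015). Regularizing LASSO: a consistent variable selection method. *Statist. Sinica* **25**, 975-992.

Luo, S. and Chen, Z. (2013). Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. *J. Statist. Plann. Inference* **143**, 494-504.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.

Wang, L., Kim, Y. and Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *Ann. Statist.* **41**, 2505-2536.
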